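# A Causal Quantization Approach to Nonlinear Regret Optimal Control over Wasserstein Balls of Any Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon linear quadratic control when the distribution of the disturbance trajectory lies in a type-2 Wasserstein ball around $N$ sample trajectories. The objective is the worst-case expected regret. Existing synthesis methods optimize over linear controllers, which can be worse than nonlinear ones by an arbitrarily large factor. We show that, for each fixed $\varepsilon>0$, a controller within a factor $1+\varepsilon$ of the best measurable causal controller can be computed in randomized polynomial time. No assumption is made on the dynamics, the samples, or the radius, and the degree of the polynomial depends only on $\varepsilon$. The algorithm also returns a distribution that certifies near-optimality. The same holds for worst-case expected cost and for output feedback. The main tool is a zero-delay coding theorem: any finite codebook can be replaced by a causal quantizer with polynomially many outputs and nearly the same squared error, whatever the horizon and dimension. Finally, we show that under the exponential time hypothesis the degree must grow with $1/\varepsilon$, even for two stages.

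## I. Introduction

Regret optimal control compares a causal controller with one that sees the whole disturbance in advance [2], [3]. Al Taha, Yan, and Bitar [1] introduced a distributionally robust version, in which the expected regret is maximized over a Wasserstein ball. They showed that the best *linear* controller solves a semidefinite program. Later work treats partial observations [4], infinite horizons [5], moment-based ambiguity [6], and worst-case cost around empirical distributions [7], again over linear or affine controllers.

The program in [1] sees the nominal distribution only through its second moment. It therefore discards every nonlinear relation between past and future disturbances in the data. For special centers, the restriction is known to be harmless. Linear policies minimize worst-case cost around Gaussian distributions with independent noise [8], and affine policies do so around elliptical distributions of the entire trajectory [9]. Affine policies can be suboptimal in other models [10]. For an empirical center the loss is unbounded, as Section III shows.

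Removing the restriction is difficult because the ball couples all stages. Dynamic programming applies to stagewise or nested ambiguity sets [11], [12], but these define different problems. For balls around whole sample paths, the approximations in [13] restrict the policy class, and the exact solution in [14] concerns a one-stage newsvendor. We know of no published polynomial-time method with a bounded approximation ratio against all causal controllers for the problem of [1] with an empirical center.

*Summary of contributions:* We give a polynomial-time approximation scheme for this problem (Theorem 4). Its error is relative to the optimal regret, which may be exponentially smaller than the scale of the data. The ratio of that scale to the radius enters the running time only through its logarithm. The scheme extends to worst-case cost and to output feedback (Corollary 1). It rests on a causal quantization theorem (Theorem 2) of independent interest. We also prove that the degree of the polynomial cannot be independent of the accuracy under a standard hypothesis (Theorem 5). The degree we obtain is very large, so the contribution is a classification of what can be computed and not a practical design method.

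Section II states the problem and puts it in a normal form. Section III gives an example. Section IV proves the quantization theorem, Section V the approximation scheme, and Section VI the lower bound. Section VII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. All maps are Borel measurable. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants.

## II. Problem Formulation

### A. System Model

As in [1], consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1 .$$

Let $x=(x_0,\dots,x_T)$, $u=(u_0,\dots,u_{T-1})\in\mathbb R^{N_u}$, and $w=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{N_x}$. Then $x=Fu+Gw$ for known matrices $F$ and $G$. The cost is $J(u,w)=x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$.

We are given trajectories $w^1,\dots,w^N$ and a radius $r>0$. The ambiguity set $\mathcal P$ is the type-2 Wasserstein ball of radius $r$ around $P_0=\frac1N\sum_i\delta_{w^i}$. Thus $P\in\mathcal P$ if and only if $w\sim P$ can be coupled with a uniform index $i$ so that $\mathbb E\|w-w^i\|^2\le r^2$.

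### B. Causal Disturbance Feedback Controllers

Number the blocks of each trajectory from $0$, so that block $t$ of $w$ becomes known at time $t$. Let $\Pi_t$ keep blocks $0,\dots,t$ and set the others to zero. Then $\Pi_T=I$. We write $\|z\|_t:=\|\Pi_tz\|$.

A map $\phi$ between sets of trajectories is *causal* if $\Pi_tw=\Pi_tw'$ implies $\Pi_t\phi(w)=\Pi_t\phi(w')$ for every $t$. We allow every causal controller $u=\phi(w)$. The causal matrices form the class $\mathcal K$ used in [1].

### C. Minimax Regret Optimal Control

Let $D=R+F^\top QF$ and $K^\star=-D^{-1}F^\top QG$. Completing the square gives the regret

$$\mathrm{Reg}(u,w):=J(u,w)-\min_{u'}J(u',w)=(u-K^\star w)^\top D(u-K^\star w).$$

The problem is

$$\mathrm{OPT}:=\inf_{\phi\ \text{causal}}\ \sup_{P\in\mathcal P}\ \mathbb E_P[\mathrm{Reg}(\phi(w),w)].\tag{1}$$

We use the following known result to put (1) in a normal form.

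**Theorem 1 (Distance Formula, [15], [16]).** Let two Euclidean spaces carry increasing finite families of orthogonal projections $\Pi_t$, with a common index set. For every linear map $X$ between them,

$$\min\{\|X-K\| : \Pi_tK(I-\Pi_t)=0\ \ \forall t\}=\max_t\|\Pi_tX(I-\Pi_t)\| .$$

Write $D=L^\top L$ with $L$ lower triangular. Let $K_0\in\mathcal K$ minimize $\|L(K^\star-K)\|$. This is the regret optimal controller for disturbances of bounded energy [2], [3]. Set

$$a:=L(u-K_0w),\qquad H:=L(K^\star-K_0).$$

Then $a$ is causal in $w$ exactly when $u$ is, and the regret equals $\|a-Hw\|^2$. If $H=0$, then $K_0$ has zero regret. Otherwise we rescale and assume in Section V that

$$\|H\|=1,\qquad r=1 .$$

By Theorem 1, there are a time $t^\circ$ and a unit vector $z^\circ$ with

$$\Pi_{t^\circ}z^\circ=0,\qquad \|Hz^\circ\|_{t^\circ}=1.\tag{2}$$

## III. Motivating Example

### A. System Description

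Take the scalar system $x_1=x_0+u_0+w_0$ from [1], with cost $x_1^2+u_0^2$. Its regret is $(2u_0+x_0+w_0)^2/2$. Let the samples of $(x_0,w_0)$ be $(-1,1)$, $(0,0)$, and $(1,1)$.

Under $P_0$, the disturbance $w_0$ has variance $2/9$ and is uncorrelated with $x_0$. Every affine controller therefore has expected regret at least $1/9$. The controller $u_0=-(x_0+|x_0|)/2$ has regret $(w_0-|x_0|)^2/2$, which is at most $\|w-w^i\|^2$ for each $i$. Hence $\mathrm{OPT}\le r^2$.

### B. Discussion

Affine controllers lose a factor of at least $1/(9r^2)$. Nonlinear control is thus most valuable when the radius is small relative to the spread of the samples. In that regime, an additive error proportional to the spread would exceed the optimal value, so a useful guarantee must be relative.

A natural approach is to round $w$ to a finite set of scenarios and optimize the inputs on that set. The rounding must be causal, however, and the obvious causal rules have exponentially many outputs. With just two samples $\pm(1,\dots,1)$, copying at each time the sample that has been nearest so far can produce all $2^{T+1}$ sign patterns. The next section removes this obstacle.

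## IV. Causal Quantization

Fix a finite codebook $S\subset\mathbb R^{N_x}$, and let

$$d_t(w):=\min_{c\in S}\|w-c\|_t .$$

We seek a causal map with few values whose error is close to $d_T(w)$, the error of noncausal rounding to $S$. Earlier zero-delay codes for individual sequences compete with scalar or limited-delay codes [17], [18]. Here the competitor sees the entire sequence. The construction uses exponential weights [19], inactive experts [20], and the one-bit Gaussian estimator [21]. Its main difficulty is to describe the update times with a number of bits independent of $T$.

**Lemma 1 (Random Causal Quantizer).** Let $\rho>0$, $\eta\in(0,1/4]$, and $\alpha\in(0,1/2]$. There is a random causal map $q$, each realization of which takes at most $(|S|/\alpha)^{O(\eta^{-3})}$ values, with the following property. For every fixed $w$ with $d_T(w)\le\rho$, with probability at least $1-2\alpha$,

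$$\|w-q(w)\|^2\le d_T(w)^2+10\eta\rho^2 .$$

*Proof.* Rescale so that $\rho^2=\eta^{-2}\log(|S|/\alpha)$. View each trajectory as a step function on $[0,T+1)$ that equals block $t$ on $[t,t+1)$. An encoder reads $w$ and sends messages, from which a decoder forms a function $y$. Block $t$ of $q(w)$ is $\int_t^{t+1}y$. By Jensen's inequality, $\|w-q(w)\|^2\le\int\|w-y\|^2$.

*Step 1: construction.* Time is divided into epochs. Both parties hold weights $W_c$, $c\in S$, initially equal to $1$. Consider an epoch that starts at $\tau_0$, and let $\mu_c=W_c/\sum_{c'}W_{c'}$. Define

$$x_c=c-y,\quad v=w-y,\quad V_c(\tau)=\int_{\tau_0}^\tau\|x_c\|^2,\quad E(\tau)=\int_{\tau_0}^\tau\|v\|^2 .$$

Call $c$ *active* while $V_c<1$. Let $y(\tau)$ be the $\mu$-weighted mean of $c(\tau)$ over the active codewords. If none is active, let $y$ follow a fixed codeword. The active set only shrinks, so this rule defines a step function on $[\tau_0,T+1)$ with at most $|S|+T+1$ pieces. It depends only on $\tau_0$ and $\mu$.

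The decoder therefore knows the continuous nondecreasing *clock*

$$\psi(\tau)=\sum_c\mu_c\big(1-e^{-V_c(\tau)/4}\big)\in[0,1].$$

For $k\ge0$, let $h_k=10^{-5}\eta^2e^{-5k}$. For each cell $[jh_k/2,(j+1)h_k/2]$ contained in the range of $\psi$, use bisection to find one time at which $\psi$ lies in that cell. These times form a set $\mathcal T_k$ of size at most $2/h_k$. On any interval that avoids $\mathcal T_k$, the clock increases by at most $h_k$.

The epoch ends at the first time $\tau_1$ such that

$$E(\tau_1)\ge1/100\quad\text{and}\quad\tau_1\in\mathcal T_{\lfloor E(\tau_1)\rfloor},$$

or at $T+1$ if there is no such time. Let $k=\lfloor E(\tau_1)\rfloor$.

On $[\tau_0,\tau_1)$, the functions $v$ and $x_c$ lie in a finite-dimensional space of step functions whose breakpoints the decoder knows. Give this space the $L^2$ inner product. Append one coordinate, equal to zero for each $x_c$, and use it to extend $v$ to a vector $\tilde v$ of squared norm $k+1$. Let $g_1,\dots,g_{7(k+1)}$ be standard Gaussian vectors in the extended space. They are drawn in advance, independently for each message history and each pair $(k,\tau_1)$.

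The message consists of $k$, $\tau_1$, and the signs of $\langle g_j,\tilde v\rangle$. Both parties then set

$$\hat v=\frac{\sqrt{\pi(k+1)/2}}{7(k+1)}\sum_j\operatorname{sign}\langle g_j,\tilde v\rangle\,g_j,\qquad W_c\leftarrow W_c\,e^{2\langle\hat v,x_c\rangle-V_c(\tau_1)} .$$

After the last epoch no message is sent, and this update is made only in the analysis.

Each term $\operatorname{sign}\langle g_j,\tilde v\rangle g_j$ has a half-normal component along $\tilde v$ and an independent standard Gaussian component orthogonal to it. By Gaussian concentration, it is $1$-subgaussian about its mean. Since $\mathbb E\hat v=\tilde v$ and $\pi/14\le1/4$, conditionally on the earlier epochs we have

$$\mathbb E\,e^{\langle\hat v-\tilde v,z\rangle}\le e^{\|z\|^2/8}\quad\text{for all }z.\tag{3}$$

*Step 2: one epoch.* Let $f(\tau)=\sum_c\mu_c\exp\big(2\int_{\tau_0}^\tau v^\top x_c-V_c(\tau)/2\big)$. We claim that

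$$f(\tau_1)\le e^{\eta E(\tau_1)}.\tag{4}$$

First suppose that $E(\tau)\le1/100$. Let $b_c$ be the integral of $2v^\top x_c$ over the times in $[\tau_0,\tau]$ at which $c$ is active. The definition of $y$ gives $\sum_c\mu_cb_c=0$, and Cauchy–Schwarz gives $b_c^2\le\min\{V_c,1\}/25$.

If $V_c\le1$, the exponential in $f$ equals $e^{b_c-V_c/2}\le e^{b_c-b_c^2}\le1+b_c$. If $V_c>1$, it is at most $e^{\sqrt{V_c}/5-V_c/2}\le e^{-0.3}<4/5\le1+b_c$. Hence $f(\tau)\le1$. This proves (4) when $E(\tau_1)\le1/100$.

Otherwise, let $\sigma$ be the first time at which $E=1/100$, and put $\tilde f=e^{-\eta E}f$. Then $\tilde f(\sigma)\le1-\eta/200$. The inequalities

$$2v^\top x_c-\eta\|v\|^2\le\|x_c\|^2/\eta,\qquad 2\int v^\top x_c\le4E+V_c/4$$

show that, almost everywhere,

$$\tilde f'\le\eta^{-1}\sum_c\mu_ce^{4E-V_c/4}\|x_c\|^2=4\eta^{-1}e^{4E}\psi' .$$

For each $k$, the times in $[\sigma,\tau_1)$ with $\lfloor E\rfloor=k$ form an interval that avoids $\mathcal T_k$. Therefore

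$$\tilde f(\tau_1)\le1-\frac{\eta}{200}+\frac4\eta\sum_{k\ge0}e^{4(k+1)}h_k\le1,$$

which proves (4).

*Step 3: distortion.* Fix $w$ and a nearest codeword $c$, and write $d=d_T(w)$. Let $\bar E$ and $\bar V$ be the totals of $E$ and $V_c$ over all epochs. Let $Y$ be the total of $2\langle\hat v-\tilde v,x_c\rangle$. The number of epochs is bounded, because $y$ is bounded and every epoch but the last has $E\ge1/100$.

By (3), (4), and iterated conditioning, the final weights satisfy

$$\mathbb E\Big[e^{-\eta\bar E}\sum_{c'}W_{c'}\Big]\le|S|,\qquad\mathbb E\big[e^{-\eta Y-\eta^2\bar V/2}\big]\le1 .$$

Markov's inequality then gives, with probability at least $1-2\alpha$,

$$\log W_c\le\eta\bar E+\eta^2\rho^2,\qquad Y\ge-\eta\bar V/2-\eta\rho^2 .$$

Since $v-x_c=w-c$, we have $\log W_c=\bar E-d^2+Y$ and $\bar V\le2\bar E+2d^2$. It follows that $(1-2\eta)\bar E\le(1+\eta)d^2+2\eta\rho^2$. Hence $\bar E\le d^2+10\eta\rho^2\le4\rho^2$.

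*Step 4: counting.* Give a message with index $k$ the length $k+1$, which is at most $100E(\tau_1)$. On the event of Step 3, the total length is at most $B:=400\rho^2$. Modify the encoder so that, if a message would exceed this budget, the current epoch runs to the end. Nothing changes on that event.

At most $(2/h_k)2^{7(k+1)}\le(C/\eta^2)^{k+1}$ messages have length $k+1$. At most $2^B$ sequences of positive integers have sum at most $B$. So there are at most $(2C/\eta^2)^B\le(|S|/\alpha)^{O(\eta^{-3})}$ message sequences, and they determine $q(w)$. Finally, $y$ on $[0,t+1)$ depends only on $\Pi_tw$, so $q$ is causal. ∎

We need a version that holds for all trajectories and all times at once.

**Definition 1 (Accurate List).** A finite list of causal maps is *$(\rho,\delta)$-accurate* for $S$ if, for every $w$, all but a fraction $\delta$ of its members $q$ satisfy

$$\|w-q(w)\|_t^2\le d_t(w)^2+\delta\rho^2\tag{5}$$

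at every $t$ with $d_t(w)\le\rho$.

Running times below count real arithmetic operations, comparisons, evaluations of $\sqrt{\cdot}$, $\exp$ and $\log$, and Gaussian draws.

**Theorem 2 (Causal Quantization).** Let $\rho>0$ and $\delta,\beta\in(0,1/2]$. A randomized algorithm returns a list of causal maps that is $(\rho,\delta)$-accurate for $S$ with probability at least $1-\beta$. Each map takes at most $(|S|/\delta)^{O(\delta^{-3})}$ values. Each block of a value lies in the convex hull of the corresponding blocks of $S$.

The maps can be constructed and evaluated, and finite sets containing their values listed, in time polynomial in this bound, $N_x$, $T$, $\log(1/\beta)$, and $\log(2+\operatorname{diam}S/\rho)$.

*Proof.* Apply Lemma 1 with radius $2\rho$, $\eta=\delta/400$, and $\alpha=\delta^2/200$. Its additive error is $\omega:=\delta\rho^2/10$.

Fix $w$, and group the times with $d_t(w)\le2\rho$ by the value of $\lfloor d_t(w)^2/\omega\rfloor$. There are at most $41/\delta$ groups. For the last time $t'$ of a group, continue $\Pi_{t'}w$ by a codeword attaining $d_{t'}(w)$. The resulting trajectory is at distance $d_{t'}(w)$ from $S$. Apply Lemma 1 to these trajectories. By causality, with probability at least $1-\delta/2$,

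$$\|w-q(w)\|_t^2\le d_t(w)^2+2\omega\quad\text{whenever }d_t(w)\le2\rho.\tag{6}$$

Let $\bar w$ be the coordinatewise rounding of $w$ to a grid of mesh $\delta\rho/(10\sqrt{N_x})$. Event (6) for $\bar w$ depends only on the longest prefix of $\bar w$ with $d_t\le2\rho$. There are at most $n_0=(T+1)|S|(41\sqrt{N_x}/\delta)^{N_x}$ such prefixes.

Draw $\lceil2\delta^{-2}\log(n_0/\beta)\rceil$ independent quantizers. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, (6) holds at each grid point for all but a fraction $\delta$ of them. Return the maps $w\mapsto q(\bar w)$. If $d_t(w)\le\rho$ and (6) holds at $\bar w$, then

$$\|w-q(\bar w)\|_t\le\sqrt{d_t(w)^2+2\omega}+\delta\rho/5,$$

and squaring gives (5).

The values are listed by running the decoder on all message sequences within the budget. For each sequence, the computation of $y$, the bisections, and the updates take polynomial time. ∎

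## V. Polynomial-Time Controller Synthesis

### A. Scenario Programs and Worst-Case Distributions

Let $\Xi$ be a finite set of trajectories that contains the samples. Wasserstein duality [22] suggests the convex program

$$\begin{aligned}v(\Xi):=\min\ &\gamma+\frac1N\sum_is_i\\ \text{s.t. }&\gamma\ge1,\qquad\pi:\Xi\to\mathbb R^{N_u}\text{ causal},\\&\|\pi(\xi)-H\xi\|^2\le s_i+\gamma\|\xi-w^i\|^2\quad\forall\,\xi\in\Xi,\ i\le N.\end{aligned}\tag{7}$$

The variables are $\gamma$, $s$, and the vectors $\pi(\xi)$. Causality is a set of linear equations. Taking $\xi=w^i$ shows that $s_i\ge0$, so $v(\Xi)\ge1$.

**Theorem 3 (Certifying Distribution).** For every $\alpha\in(0,1)$, there is a distribution $\hat P\in\mathcal P$ with at most $|\Xi|+2N$ atoms under which every causal controller has expected regret at least $(1-\alpha)v(\Xi)$. In particular, $v(\Xi)\le\mathrm{OPT}$.

*Proof.* Slater's condition holds in (7). So there are multipliers $p(\xi,i)\ge0$ and $\nu\ge0$ such that

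$$\sum_\xi p(\xi,i)=\frac1N,\qquad\sum_{\xi,i}p(\xi,i)\|\xi-w^i\|^2=1-\nu,$$

$$v(\Xi)=\nu+\min_{\pi\text{ causal}}\sum_{\xi,i}p(\xi,i)\|\pi(\xi)-H\xi\|^2 .$$

With probability $1-\alpha$, draw $(w,i)$ from $p$. With probability $\alpha$, draw $i$ uniformly and set $w=w^i\pm\sqrt{\nu/\alpha}\,z^\circ$ with a fair sign. The transport cost is $(1-\alpha)(1-\nu)+\nu\le1$, so the law $\hat P$ of $w$ lies in $\mathcal P$.

In the first case, any causal controller has expected regret at least $v(\Xi)-\nu$. In the second case, (2) shows that $\Pi_{t^\circ}a$ does not depend on the sign, so the expected regret is at least $\nu/\alpha$. The weighted sum is at least $(1-\alpha)v(\Xi)$. ∎

### B. Extending a Scenario Policy

Fix $\varepsilon\in(0,1)$ and set

$$M=\lceil\varepsilon^{-2}\rceil,\qquad\delta=4^{-M}/2,\qquad\rho_k=2^k\quad(k\ge0).$$

Given a codebook $S$ that contains the samples, one *round* has three steps.

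1. For each $k$ with $\delta\rho_k<3\operatorname{diam}S$, compute a $(\rho_k,\delta)$-accurate list $\mathcal Q_k$ by Theorem 2. For larger $k$, let $\mathcal Q_k$ contain only the constant map $w^1$. This list is accurate by the triangle inequality.
2. Let $\Xi$ consist of the samples and all trajectories $\Pi_t\xi+(I-\Pi_t)w^i$, where $\xi$ is a listed value of a map in some $\mathcal Q_k$, $0\le t\le T$, and $i\le N$. Solve (7) for $(\gamma,s,\pi)$.
3. With $g(\xi,i):=H^\top(H\xi-\pi(\xi))-\gamma(\xi-w^i)$, set
$$S^+:=S\cup\{\xi+(\varepsilon/\gamma)g(\xi,i):\xi\in\Xi,\ i\le N\}.$$

A single quantizer is accurate at only one scale. The controller for the round therefore moves to coarser scales as $w$ departs from the data. It uses widely spaced scales with a random offset, as in the shifting technique [23].

Draw $j$ uniformly from $\{0,\dots,M-1\}$, and draw each $q_k$ uniformly from $\mathcal Q_k$, all independently. Define

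$$\sigma_t^2:=\min_i\big(s_i/\gamma+\|w-w^i\|_t^2\big).$$

This is nondecreasing in $t$ and at least $d_t(w)^2$. Call $k$ *admissible at $t$* if

- $k\equiv j\pmod M$ and $\sigma_t\le\rho_k$, and
- $q_k$ satisfies (5) with radius $\rho_k$ at all times up to $t$.

All large $k\equiv j$ are admissible. An index that is admissible at $t$ is also admissible at all earlier times. Hence the least admissible index $k_t$ exists and is nondecreasing in $t$. Let block $t$ of $a(w)$ be block $t$ of $\pi(q_{k_t}(w))$. This defines a randomized causal controller.

The next lemma shows that this controller nearly satisfies the constraint in (7) at $w$, unless the round has moved the codebook closer to $w$.

**Lemma 2 (Extension).** Suppose all lists are accurate. Fix $w$ and $i$, and let

$$\theta=s_i+\gamma\|w-w^i\|^2,\qquad\Delta=\operatorname{dist}(w,S)^2-\operatorname{dist}(w,S^+)^2\ge0 .$$

Then, with the expectation taken over $j$ and the $q_k$,

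$$\mathbb E\|a(w)-Hw\|^2\le\theta+C\varepsilon(\theta+\gamma)+2\gamma\Delta/\varepsilon .$$

*Proof.* Write $\kappa=k_T$, $\xi=q_\kappa(w)$, and $b=2^{-M}\rho_\kappa$. Admissibility at $T$ gives

$$\|w-\xi\|^2\le\operatorname{dist}(w,S)^2+b^2.\tag{8}$$

*Step 1: the final scale.* Let $k^0$ be the least index with $\rho_{k^0}\ge\sigma_T$. Then $\gamma\rho_{k^0}^2\le4(\gamma+\theta)$. We have $\kappa=k^0+U+MZ$, where $U$ is uniform on $\{0,\dots,M-1\}$ and $Z$ counts successive quantizers that violate (5). For $k\ge k^0$, we have $d_t(w)\le\rho_k$ at all times. Accuracy and independence thus give $\Pr(Z\ge n\mid U)\le\delta^n$. Therefore

$$\mathbb E[\gamma b^2]\le\gamma\rho_{k^0}^2\,4^{-M}\,\mathbb E[4^U]\sum_{n\ge0}(4^M\delta)^n\le3\varepsilon^2(\gamma+\theta).\tag{9}$$

*Step 2: the cost of switching.* Let $k$ be admissible at $t$, and let the sample $w^l$ attain the minimum in $\sigma_t$. The trajectory $\zeta=\Pi_tq_k(w)+(I-\Pi_t)w^l$ lies in $\Xi$ and satisfies $\|\zeta-w^l\|\le2\sigma_t+\sqrt\delta\rho_k$. Causality of $\pi$, feasibility in (7), and $\|H\|=1\le\gamma$ give

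$$\begin{aligned}\|\pi(q_k(w))-Hw^l\|_t&\le\|\pi(\zeta)-H\zeta\|+\|\zeta-w^l\|\\&\le\sqrt{s_l}+2\sqrt\gamma\,\|\zeta-w^l\|\le\sqrt\gamma\,(5\sigma_t+2\sqrt\delta\rho_k).\end{aligned}$$

Suppose that $k=k_t<k'=k_{t+1}$. Both indices are admissible at $t$, and $\sigma_t\le\rho_k\le2^{-M}\rho_{k'}$. Since $\sqrt\delta\le2^{-M}$, we obtain

$$\|\pi(q_k(w))-\pi(q_{k'}(w))\|_t\le14\sqrt\gamma\,2^{-M}\rho_{k'} .$$

Comparing blocks shows that

$$a(w)-\pi(\xi)=\sum_{t=0}^{T-1}\Pi_t\big[\pi(q_{k_t}(w))-\pi(q_{k_{t+1}}(w))\big].$$

The indices $k'$ at the switches are distinct and at most $\kappa$. Summing a geometric series gives

$$\|a(w)-\pi(\xi)\|\le28\sqrt\gamma\,b.\tag{10}$$

*Step 3: the cost of rounding.* The function $z\mapsto\|\pi(\xi)-Hz\|^2-\gamma\|z-w^i\|^2$ is concave, because $\gamma\ge\|H\|^2$. At $z=\xi$, its value is at most $s_i$ and its gradient is $2g$, where $g=g(\xi,i)$. Hence

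$$\|\pi(\xi)-Hw\|^2\le\theta+2g^\top(w-\xi).$$

Since $\xi+(\varepsilon/\gamma)g\in S^+$, we have $\operatorname{dist}(w,S^+)^2\le\|w-\xi-(\varepsilon/\gamma)g\|^2$. Expanding and using (8) yields

$$2g^\top(w-\xi)\le(\gamma/\varepsilon)(\Delta+b^2)+(\varepsilon/\gamma)\|g\|^2 .$$

By (8), $\|\xi-w^i\|\le2\|w-w^i\|+b$. Feasibility then gives

$$\|g\|\le\sqrt{s_i}+2\gamma\|\xi-w^i\|\le\sqrt\gamma\,(5\sqrt\theta+2\sqrt\gamma\,b).$$

Combining these three inequalities,

$$\|\pi(\xi)-Hw\|^2\le(1+50\varepsilon)\theta+\gamma\Delta/\varepsilon+9\gamma b^2/\varepsilon .$$

Finally, (10) implies $\|a(w)-Hw\|^2\le(1+\varepsilon)\|\pi(\xi)-Hw\|^2+2\cdot28^2\gamma b^2/\varepsilon$. Take expectations and apply (9). ∎

### C. The Approximation Scheme

Define the size of an instance, in the original units, by

$$\Lambda:=N+N_x+N_u+\log\big(2+\max_i\|w^i\|/r\big)+\log(1/\beta).$$

**Theorem 4 (Approximation Scheme over All Causal Controllers).** Let $\varepsilon,\beta\in(0,1)$. A randomized algorithm running in time $\Lambda^{c(\varepsilon)}$, where $c(\varepsilon)=2^{O(\varepsilon^{-4})}$, returns a deterministic causal controller $\hat\phi$ and a finitely supported distribution $\hat P\in\mathcal P$. With probability at least $1-\beta$,

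$$\sup_{P\in\mathcal P}\mathbb E_P[\mathrm{Reg}(\hat\phi(w),w)]\le(1+\varepsilon)\inf_{\phi\text{ causal}}\mathbb E_{\hat P}[\mathrm{Reg}(\phi(w),w)]\le(1+\varepsilon)\,\mathrm{OPT}.$$

The controller can be evaluated online within the same time bound.

*Proof.* Start from $S_1=\{w^1,\dots,w^N\}$ and run $M$ rounds, with $S_{\ell+1}=S_\ell^+$. In each round, divide the failure probability $\beta/M$ equally among the calls to Theorem 2. Suppose that all calls succeed. Let $a_\ell$ be the controller of round $\ell$, and set

$$\hat a(w)=\frac1M\sum_{\ell=1}^M\mathbb E[a_\ell(w)],\qquad\bar v=\max_\ell v(\Xi_\ell).$$

The controller $\hat\phi$ is obtained from $\hat a$ by undoing the change of variables in Section II-C.

*Accuracy.* We use a telescoping potential, as in proofs of regularity lemmas [24]. For every $w$ and $i$, the nonnegative numbers $\Delta_\ell$ satisfy

$$\sum_\ell\Delta_\ell\le\operatorname{dist}(w,S_1)^2\le\|w-w^i\|^2 .$$

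Let $P\in\mathcal P$, and couple $w\sim P$ with a uniform $i$ so that $\mathbb E\|w-w^i\|^2\le1$. In every round, $\mathbb E\theta_\ell\le\bar v$ and $\gamma_\ell\le\bar v$. Jensen's inequality and Lemma 2 give

$$\mathbb E_P\|\hat a(w)-Hw\|^2\le(1+2C\varepsilon)\bar v+\frac{2\bar v}{\varepsilon M}\le(1+O(\varepsilon))\bar v .$$

Obtain $\hat P$ from Theorem 3 with $\alpha=\varepsilon$, applied to a round that attains $\bar v$. Dividing $\varepsilon$ by an absolute constant gives the stated inequalities.

*Running time.* Let $B_\ell=1+\max_{c\in S_\ell}\|c\|$. The controller $a=0$ shows that $\mathrm{OPT}\le B_1^2$, so $\min_is_i\le B_1^2$ in each round. Points of $\Xi_\ell$ have norm at most $\sqrt{T+1}\,B_\ell$. Feasibility for an index with the smallest $s_i$ bounds $\|H\xi-\pi(\xi)\|$ and gives $B_{\ell+1}\le C\sqrt{T+1}\,B_\ell$. Hence each round has $O(M\Lambda)$ nonconstant lists.

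Theorem 2 now gives $|\Xi_\ell|,|S_{\ell+1}|\le(\Lambda|S_\ell|)^{O(\delta^{-4})}$. After $M$ rounds, all sets have size at most $\Lambda^{2^{O(M^2)}}$.

Program (7) is a second-order cone program whose data and optimal solutions have polynomially bounded logarithmic magnitude. Interior point methods find primal and dual feasible points with gap $\varepsilon$ in polynomial time. This suffices, since Lemma 2 uses only feasibility and $v(\Xi)\ge1$. Likewise, computing $K_0$ and $z^\circ$ to relative accuracy $\varepsilon$ changes only (2), and hence Theorem 3, by a factor $1-O(\varepsilon)$.

Finally, $\mathbb E[a_\ell(w)]$ can be evaluated exactly. Given $j$, consider the event that $k_t=k$ and that $q_k$ is a given admissible member of $\mathcal Q_k$. Its probability is $1/|\mathcal Q_k|$ times the product of the fractions of inadmissible members at the smaller indices congruent to $j$. All constant lists give the same input. ∎

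The proof uses the system only through the normal form, which yields two further results.

**Corollary 1 (Worst-Case Cost and Output Feedback).** Theorem 4 remains true with the cost $J$ in place of the regret. For either objective, it also remains true if controllers observe only $y_t=C_tx_t+v_t$, where the measurement noise is included in $w$ and $N_x$ denotes the dimension of $w$.

*Proof.* The clairvoyant cost is a positive semidefinite quadratic form $\|H'w\|^2$. Prepend to $a$ a block with index $-1$ that is fixed at zero, and prepend the rows $H'$ to $H$. Then $J=\|a-Hw\|^2$. Choose $K_0$ to minimize the norm of this larger matrix. Theorem 1, with $\Pi_{-1}=0$ on disturbances, again gives (2). Fix the new block of $\pi$ at zero in (7). The proofs above then apply unchanged.

For output feedback, subtract from $y_t$ the known response to past inputs. The resulting purified outputs [25] are linear in $w$. By induction on $t$, they carry the same information as the outputs. The information at time $t$ is thus the projection of $w$ onto a subspace that grows with $t$. An orthogonal change of coordinates turns these projections into the $\Pi_t$ and preserves Wasserstein distances. No step above depends on the sizes of the blocks. ∎

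## VI. Computational Lower Bound

We now show that the degree must depend on the accuracy. The statement concerns Turing machines, with rational data and rational $r^2$.

**Theorem 5 (Hardness).** Consider the task of finding $v$ with $v\le\mathrm{OPT}\le(1+\varepsilon)v$, for time-invariant dynamics and $T=2$. It is NP-hard when $1/\varepsilon$ is given in unary. Under the exponential time hypothesis, it cannot be solved on inputs of length $n$ in time $f(\varepsilon)\,n^{o(\varepsilon^{-1/4})}$ for any computable $f$. The same holds for randomized algorithms under the randomized hypothesis.

*Proof.* We reduce from the problem of deciding whether a graph with a proper $k$-coloring $\chi$ has a $k$-clique. It is NP-hard, and under the hypothesis it has no $f(k)n^{o(k)}$ algorithm [27]. Let $k\ge3$, $p=\binom k2-1$, and $g=1+1/p$. We may assume that there are more than $p$ edges.

*The instance.* Take $A_t=0$, $B_t=[I\ \ 0]^\top$, and $R=2I$. Let $Q$ put weight $2$ on the first halves of $x_1$ and $x_2$, and weight $0$ elsewhere. Write $x_0=(\cdot,y_0)$, $w_0=(z_0,y_1)$, and $w_1=(z_1,\cdot)$. With $a=-2u$, the regret is $\|a_0-z_0\|^2+\|a_1-z_1\|^2$.

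For an edge $e$, let $\mathbf 1_e$ and $\mathbf 1_{\chi(e)}$ be the indicator vectors of its endpoints and of their colors. Let $b_e$ be a standard basis vector indexed by $e$. Let $\zeta=(1,1/p,\dots,1/p)\in\mathbb R^{p+1}$, so that $\|\zeta\|^2=g$. There are two samples $i=(e,\pm)$ for each edge, padded with zeros:

$$y_0^i=(\mathbf 1_e,\pm b_e,\pm b_e),\quad z_0^i=(\mathbf 1_{\chi(e)},b_e),\quad y_1^i=4b_e,\quad z_1^i=\pm\zeta .$$

Set

$$Z=3-\frac4k-\frac1{p+1},\qquad\alpha=\frac{2(p+1)}N,\qquad r^2=\alpha\Big(2Z+2g-\frac1{p(p+1)}\Big).$$

Let $\Gamma_{ef}=|\chi(e)\cap\chi(f)|-|e\cap f|$, a nonnegative integer. For a distribution $\lambda$ on the samples, put $\lambda_e=\lambda_{e+}+\lambda_{e-}$ and $\beta_e=4\lambda_{e+}\lambda_{e-}\le\lambda_e^2$. With $\operatorname{Var}$ denoting total variance, direct expansion gives

$$\operatorname{Var}_\lambda y_0-\operatorname{Var}_\lambda z_0=1-\sum_e\lambda_e^2+2\sum_e\beta_e+\sum_{e,f}\Gamma_{ef}\lambda_e\lambda_f.\tag{11}$$

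*A clique exists.* Let $\lambda$ be uniform on the $2(p+1)$ samples of its edges. Then $\operatorname{Var}_\lambda z_0=Z$, and (11) gives $\operatorname{Var}_\lambda y_0=Z+1+1/(p+1)$. On these samples, move $y_0$ to its mean, double the deviation of $z_0$ from its mean, and double $z_1$. The transport cost is exactly $r^2$.

On the moved samples, $a_0$ is constant and $a_1$ depends only on $e$. Hence $\mathrm{OPT}\ge4\alpha(Z+g)$. Since $2Z+2g\le9$ and $p(p+1)\le k^4/4$,

$$\mathrm{OPT}\ge2r^2\big(1+1/(3k^4)\big).$$

*No clique exists.* A set of edges on which $\Gamma$ vanishes uses at most one vertex of each color, so it has at most $p$ members. The Motzkin–Straus theorem [26] therefore gives, for every nonnegative vector $\mu$,

$$\mu^\top(I+\Gamma)\mu\ge\Big(\sum_e\mu_e\Big)^2\Big/p.\tag{12}$$

Given $y_0$, choose $a_0$ in the convex hull of the $z_0^i$, and points $a^e$ on the segment $[-\zeta,\zeta]$, to minimize

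$$\max_{i=(e,\pm)}\ \|a_0-z_0^i\|^2+\|a^e-z_1^i\|^2-\|y_0-y_0^i\|^2.\tag{13}$$

Take the minimizer of least norm, which is Borel in $y_0$. By the minimax theorem and (11), the minimum is at most

$$\max_\lambda\ \sum_{e:\lambda_e>0}\beta_e\Big(\frac g{\lambda_e}-2\Big)+\sum_e\lambda_e^2-1-\sum_{e,f}\Gamma_{ef}\lambda_e\lambda_f .$$

Let $\mu$ be the restriction of $(\lambda_e)$ to the edges with $\lambda_e<g/2$, and let $\tau$ be its total mass. Use $\beta_e\le\lambda_e^2$ on these edges and $\beta_e\ge0$ on the others. By (12), the expression is at most

$$g\tau-\tau^2/p+(1-\tau)^2-1=-(1-1/p)\,\tau(1-\tau)\le0 .$$

At time $1$, let $4b_{\hat e}$ be nearest to $y_1$, and play $a_1=a^{\hat e}$. Consider a sample $i=(e,\pm)$. If $e\ne\hat e$, then $\|a_1-z_1^i\|^2\le4g\le8\le\|y_1-y_1^i\|^2$. Since (13) is nonpositive, we get $\|a-z^i\|^2\le\|y-y^i\|^2$ whether or not $e=\hat e$. Thus $\|a-z\|^2\le2\|w-w^i\|^2$ for every $i$, and $\mathrm{OPT}\le2r^2$.

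Accuracy $\varepsilon=1/(4k^4)$ separates the two cases. ∎

## VII. Conclusion

Around an empirical distribution, Wasserstein regret optimal control can be solved over all causal controllers to any fixed relative accuracy in polynomial time, for every radius. The same is true for worst-case cost and for output feedback. Two questions remain open. The best degree lies between order $\varepsilon^{-1/4}$ and $2^{O(\varepsilon^{-4})}$, and a practical method would need to be near the lower end. It is also unknown whether a comparable guarantee holds for continuous non-elliptical centers, such as Gaussian mixtures.
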